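# Invariance Objectives without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-weighting an invariance objective for missing nuisances requires records in which every nuisance is observed. With many nuisances there may be no such record. Suppose that missingness is ignorable, that its law is known, and that each nuisance is missing with probability at most $q$, with arbitrary dependence among the missing entries. For any subgroup defined by separate conditions on the nuisances, we estimate membership by a quantity that is bounded by one and has bias at most $2^{-1/q}$, for any number of nuisances. When $1/q$ is an integer, no estimator has smaller worst-case error, even with unlimited data. If entries are removed by independent events, each erasing an arbitrary set of entries, the error floor disappears and we attain the rate known for independent erasures. Both results follow from a representation of cover times. We also derive doubly robust and MMD estimators, and bound the test risk over finite classes of models and product-form shifts.

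**Keywords:** invariant prediction, missing data, positivity, population recovery, MMD

## 1 Introduction

A model that predicts a diagnosis can come to rely on age, insurance status or a patient's other conditions. It may then fail at a hospital where these *nuisances* relate to the diagnosis differently. Invariant prediction prevents this by making the model independent of the nuisances given the label (Makar et al., 2021; Veitch et al., 2021; Puli et al., 2021). Goldstein et al. (2022) showed how to estimate the resulting Maximum Mean Discrepancy (MMD) penalty when the nuisance is sometimes missing. Their re-weighted and doubly robust estimators assume *positivity*: the whole nuisance is observed with probability bounded away from zero.

Health records hold many nuisances, each with its own gaps. If each of 100 nuisances is missing independently a tenth of the time, about three records in 100,000 are complete. If ten hospitals each omit a different field, none is. Work on population recovery handles the first situation (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017), but it relies on entries being erased independently. In practice entries go missing together, as when a lab panel is not ordered.

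We show that marginal missingness rates alone control the damage, provided that missingness is ignorable and its law is known. First, if each nuisance is missing with probability at most $q$, we estimate the probability of any subgroup given by separate conditions on the nuisances with error $2^{-1/q}+n^{-1/2}$ from $n$ records. At $q=0.1$ the first term is below $0.001$. This term is exactly optimal when $1/q$ is an integer, and optimal within a factor of two otherwise. The law of the missingness is not needed if it is independent of the data.

Next, we remove the first term when missingness has independent causes that erase overlapping sets of entries. The rate is then $n^{-1/2}$ if each entry is observed at least half of the time, and a slower power of $n$ otherwise. Finally, for finite model classes and finitely many product-form shifts, we turn these estimators into a learner that competes with the best invariant model.

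## 2 Notation and background

**Notation.** Let $X$ be features, $Y$ a binary label and $W=(X,Y)$. The nuisance is $Z=(Z_1,\dots,Z_K)$, whose entries may be discrete or continuous. Let $\Delta_j=1$ if $Z_j$ is observed, and call $B=\{j:\Delta_j=0\}\subseteq[K]$ the *mask*. We observe $n$ independent copies of $(W,B,(Z_j)_{j\notin B})$. For a signed measure, $\|\cdot\|_1$ is its total absolute mass.

**Shifts in the nuisances.** As in Goldstein et al. (2022), test distributions come from the family

$$\mathcal F=\{P(Y)\,P_{\rm test}(Z\mid Y)\,P(X\mid Y,Z)\}.$$

A model $h$ is *invariant* if $h(X)\perp Z\mid Y$. It then has the same risk throughout $\mathcal F$. We describe shifts by *product rules*,

$$\varphi(z)=\prod_{j=1}^K\varphi_j(z_j),\qquad 0\le\varphi_j\le1,$$

through $P_{\rm test}(z\mid y)\propto\varphi(z)P(z\mid y)$, with one rule for each $y$. Product rules include indicators of intersectional subgroups, indicators of single values of $Z$, exponential tilts of bounded nuisances, and Gaussian windows. They may involve all $K$ nuisances.

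**Dependence penalties.** Take kernels $k$ on model outputs and $\ell$ on nuisances. Given $Y=y$, the squared MMD between the joint law of $(h(X),Z)$ and the product of its marginals is (Gretton et al., 2005)

$$\mathrm{HSIC}_y(h)=\mathbb E\big[\bar k(h(X),h(X'))\,\ell(Z,Z')\,\big|\,Y=Y'=y\big].\tag{1}$$

Primes denote an independent record, and $\bar k$ is $k$ centered under $P(h(X)\mid Y=y)$. Only the factor $\ell(Z,Z')$ involves missing values.

**Assumptions and scope.** We assume *ignorability*, $Z\perp B\mid W$. Unless stated otherwise, the law of $B$ given $W$ is known. We replace positivity by a weaker condition.

**Assumption** ($(\gamma,q)$-coverage). For some $\gamma,q\in(0,1]$ there is a weight $w=w(W,B)\in[0,1/\gamma]$ such that

$$\mathbb E[w\mid W]=1,\qquad \mathbb E[w(1-\Delta_j)\mid W]\le q\quad\text{for every }j.$$

With $w=1$, this says only that each nuisance is missing with probability at most $q$. Other weights allow heavily incomplete records to be discarded. Positivity implies coverage for every $q>0$, with $w$ the inverse-probability weight of a complete record.

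**Estimation under missingness.** Every product rule expands as

$$\varphi(Z)=\sum_{T\subseteq[K]}\ \prod_{j\in T}(\varphi_j(Z_j)-1).\tag{2}$$

Keeping only the observed terms amounts to setting missing factors to one. This has bias up to $q$ when $w=1$, which swamps subgroups of probability below $q$. Dividing each observed term by its probability of being observed is not available in general, because that probability may be zero.

## 3 Estimating invariance objectives without complete cases

We weight the observed terms of (2) by a regularized inverse probability. Fix $0<t\le(\ln2)/q$ and define

$$a_T=\mathbb E\Big[w\prod_{j\in T}\Delta_j\,\Big|\,W\Big],\qquad \omega(a)=\int_0^te^{-ua}\,du=\frac{1-e^{-ta}}a,$$

$$\xi_\varphi=w\sum_{T\subseteq[K]\setminus B}\omega(a_T)\prod_{j\in T}(\varphi_j(Z_j)-1).\tag{3}$$

The default choice is $t=(\ln 2)/q$. The sum has exponentially many terms of both signs, so the main task is to show that they cancel. We first state the fact that forces this cancellation, and then derive the estimators and the bound on test risk. Appendix B shows how to compute (3) without enumerating subsets.

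### 3.1 Cover times are mixtures of maxima

Let $\beta$ be a finite nonnegative measure on subsets of $[K]$, and write $\beta[T]=\beta\{B:B\cap T\ne\emptyset\}$. For $D\subseteq[K]$ and complex $\zeta$ with positive real part, put

$$F_D(\zeta)=\sum_{T\subseteq D}(-1)^{|T|}\zeta^{-\beta[T]},$$

using the principal branch.

**Theorem 1** (cover times). *Suppose $\beta[\{j\}]\le1$ for every $j$. For each $D$ there are numbers $p_i\ge0$ with $\sum_{i\ge0}p_i\le1$ such that*

$$F_D(\zeta)=\sum_{i\ge0}p_i\,(1-1/\zeta)^i\qquad\text{whenever }\operatorname{Re}\zeta\ge\tfrac12 .$$

*In particular, $|F_D(\zeta)|\le1$ on this half-plane.*

To read the statement, let sets arrive as a Poisson process with intensity $\beta$. Then $F_D(e^\tau)$ is the probability that $D$ is covered by time $\tau$. The theorem says that, however the sets overlap, the cover time is distributed as the maximum of an independent random number of independent standard exponentials. The proof is in Appendix A.

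### 3.2 Arbitrary masks cost a bias of $2^{-1/q}$

**Theorem 2** (re-weighted estimator). *Assume ignorability and $(\gamma,q)$-coverage. For every $K$ and every product rule, the estimator (3) satisfies*

$$|\xi_\varphi|\le w,\qquad \big|\mathbb E[\xi_\varphi\mid W,Z]-\varphi(Z)\big|\le e^{-t}.$$

*At the default $t$, the bias bound is $2^{-1/q}$.*

For any loss $L(W)\in[0,1]$, the sample mean of $L\xi_\varphi$ therefore estimates $\mathbb E[L\varphi(Z)]$ with root mean squared error at most $2^{-1/q}+(\gamma n)^{-1/2}$. Section 4.1 shows that the first term cannot be lowered when $1/q$ is an integer.

When the masks are independent of the data, their law need not be known or estimated.

**Corollary 3** (a fixed table). *Let the masks $B_1,\dots,B_n$ be fixed, or jointly independent of the records $(W_i,Z_i)$. Suppose each nuisance is missing from at most $qn$ records. Use (3) with $w=1$ and with $a_T$ equal to the fraction of records in which all of $T$ is observed. Then the sample mean of $L\xi_\varphi$ has root mean squared error at most $2^{-1/q}+n^{-1/2}$.*

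The bias can be removed when $Z$ takes few enough values.

**Corollary 4** (a list of values). *Under the assumptions of Theorem 2, suppose $Z$ lies in a known list of $s$ values, and $\rho=s\,2^{-1/q}<1$. For each listed $z$ there is a function $\xi'_z$ of the observed record with*

$$\mathbb E[\xi'_z\mid W,Z]=\mathbf 1\{Z=z\},\qquad|\xi'_z|\le w/(1-\rho).$$

The proofs for this subsection and the next two are in Appendix C.

### 3.3 Common shocks cost no more than independent erasures

Suppose that, given $W$, there are finitely many independent events, each attached to a subset of $[K]$. Suppose also that $B$ is the union of the subsets whose events occur. We call this a *common-shock* law, after Marshall and Olkin (1967). An event might be a skipped questionnaire or a device outage. The subsets may have any sizes and overlaps, and the probabilities of the events may depend on $W$.

**Theorem 5** (common shocks). *Assume ignorability and a known common-shock law with $P(\Delta_j=1\mid W)\ge g$ for every $j$, where $0<g<1$. Let $\theta=\min\{1,g/(1-g)\}$. For every $\eta\in(0,1]$ and every product rule, there is a function $\xi_\varphi$ of the observed record with*

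$$|\xi_\varphi|\le\eta^{\theta-1},\qquad\big|\mathbb E[\xi_\varphi\mid W,Z]-\varphi(Z)\big|\le\eta^\theta .$$

*If $g\ge1/2$, then (3) with $w=1$ and $\omega(a)=1/a$ is unbiased and bounded by one.*

Taking $\eta=n^{-1/2}$ gives root mean squared error at most $2n^{-\theta/2}$ for every $K$.

Independent erasures are the case in which all the subsets are singletons. For that case with $g<1/2$, Polyanskiy et al. (2017, Theorem 1) prove that error $\varepsilon<1/e$ in estimating $P(Z=0)$ requires

$$n\ge c\,\big(e\varepsilon\log(1/\varepsilon)\big)^{-2(1-g)/g}$$

for large enough $K$, with $c>0$ universal. The rate of Theorem 5 is thus optimal up to logarithms, and independent erasures are a hardest common-shock law in this sense.

### 3.4 Doubly robust and MMD estimators

Let $G_W$ and $m_W$ be the laws of $B$ and of $Z$ given $W$. Let $\hat G_W$ and $\hat m_W$ be fixed working models for them. Build (3) from $\hat G_W$, and write $\xi_\varphi(z,B)$ for its value when $Z=z$.

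**Proposition 6** (doubly robust estimator). *Assume ignorability, and assume $(\gamma,q)$-coverage under the working law $\hat G_W$. Define*

$$\xi^{\rm DR}_\varphi=\xi_\varphi(Z,B)+\int\big(\varphi(z)-\xi_\varphi(z,B)\big)\,\hat m_W(dz).$$

*Then*

$$\big|\mathbb E[\xi_\varphi^{\rm DR}-\varphi(Z)\mid W]\big|\le\Big(2^{-1/q}+\gamma^{-1}\|G_W-\hat G_W\|_1\Big)\,\|m_W-\hat m_W\|_1 .$$

With one nuisance, $w$ the inverse-probability weight and $q\to0$, this is the usual doubly robust estimator (Bang and Robins, 2005) from which Goldstein et al. (2022) start.

For the penalty (1), take a product kernel $\ell(z,z')=\prod_j\ell_j(z_j,z_j')$ with $0\le\ell_j\le1$. The Gaussian kernel is an example. For two records, define

$$\kappa=ww'\sum_{T\subseteq[K]\setminus(B\cup B')}\omega_2(a_T,a_T')\prod_{j\in T}\big(\ell_j(Z_j,Z_j')-1\big),$$

$$\omega_2(a,a')=\iint_{u,u'\ge0,\ u+u'\le t}e^{-ua-u'a'}\,du\,du' .$$

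**Proposition 7** (MMD estimator). *Under the assumptions of Theorem 2, with the default $t$,*

$$|\kappa|\le ww',\qquad\big|\mathbb E[\kappa\mid W,W',Z,Z']-\ell(Z,Z')\big|\le\Big(1+\frac{\ln2}q\Big)2^{-1/q}.$$

If $0\le k\le1$, replacing $\ell$ by $\kappa$ in (1) changes the penalty by at most twice this bias bound, for every $h$. The nuisances may be continuous, and $\kappa$ does not change as $h$ is trained.

### 3.5 Test performance

Let $\mathcal H$ be a finite class of models. The loss $L_h\in[0,1]$ is a function of $(h(X),Y)$. For each $y$, let $\Phi_y$ be a given finite nonempty set of product rules, each satisfying $\mathbb E[\mathbf 1\{Y=y\}\varphi(Z)]\ge\pi$. The worst risk over the corresponding shifts is

$$R(h)=\sum_yP(Y=y)\max_{\varphi\in\Phi_y}\frac{\mathbb E[L_h\mathbf 1\{Y=y\}\varphi(Z)]}{\mathbb E[\mathbf 1\{Y=y\}\varphi(Z)]}.$$

Form $\hat R$ by replacing $\varphi(Z)$ with its estimator, taking sample means, and clipping each ratio to $[0,1]$. A ratio with a nonpositive denominator is set to zero. Let $\hat h$ minimize $\hat R$.

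**Theorem 8** (test risk). *Let $\delta\in(0,1)$ and $\lambda=\ln\big(8|\mathcal H|(|\Phi_0|+|\Phi_1|)/\delta\big)$. With probability at least $1-\delta$,*

$$R(\hat h)\le\min_{h\in\mathcal H}R(h)+10\,\varepsilon/\pi,$$

*where $\varepsilon$ is given as follows.*

1. *Under the assumptions of Theorem 2, $\varepsilon=2^{-1/q}+3\sqrt{\lambda/(\gamma n)}$.*
2. *Under those of Corollary 4, if the rules are indicators of listed values, $\varepsilon=3(1-\rho)^{-1}\sqrt{\lambda/(\gamma n)}$.*
3. *Under those of Theorem 5, $\varepsilon=3(\lambda/n)^{\theta/2}$.*

The proof is in Appendix D. For an invariant model, $R(h)$ equals the training risk. So on each of these shifts, $\hat h$ is within $10\varepsilon/\pi$ of the best invariant model in $\mathcal H$.

The number of nuisances enters only through $\ln|\Phi_y|$, which is at most $K\ln3$ for subgroups of binary nuisances. In case 2, suppose $\Phi_y$ contains every value that occurs with label $y$. Then $R$ is the worst risk over all members of $\mathcal F$ supported on the training pairs $(y,z)$.

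## 4 Examples

Two examples show that the error floor is real and that Theorem 5 needs more than large observation probabilities. In both, the masks are independent of the data and their law is known. The proofs are in Appendix E.

### 4.1 Example 1: Nuisances that are never seen together

**Proposition 9.** *Suppose some set of $M\ge1$ binary nuisances is never fully observed. The following hold for every $n$.*

1. *Every estimator of $P(Z=0)$ has expected absolute error at least $2^{-M}$ on some distribution.*
2. *With indicator kernels, every estimator of (1) has expected absolute error at least $2^{-M-2}$ on some distribution.*
3. *Let $2^{-M-1}\le\pi\le1/4$. There is a problem of the form in Section 3.5, with two models and one rule per label, on which every learner has expected test error at least $2^{-M}/(32\pi)$ above that of an invariant model in $\mathcal H$, for some training distribution. The learner may output any randomized predictor.*

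Hide one of $M=\lceil1/q\rceil$ nuisances, chosen uniformly. This satisfies $(1,q)$-coverage, so the limiting minimax error in estimating a subgroup probability lies between $2^{-\lceil1/q\rceil}$ and $2^{-1/q}$. It equals $2^{-1/q}$ when $1/q$ is an integer.

The same masks show that the bias in Proposition 7 is optimal up to a factor $O(1/q)$. They show that the term $2^{-1/q}/\pi$ in Theorem 8 is optimal up to a constant in the stated range of $\pi$. Since $Z$ takes only $2^M$ values, the threshold $s<2^{1/q}$ in Corollary 4 is also exact for integer $1/q$.

### 4.2 Example 2: Hyperplane masks

Under the assumptions of Theorem 5, each set $T$ is observed with probability at least $g^{|T|}$. These inequalities alone do not give a rate free of $K$.

**Proposition 10.** *For each $K=2^M-1$ there is a mask law under which every $T\subseteq[K]$ is fully observed with probability at least $2^{-|T|}$, and the following holds. If $n\le K/2$, every estimator of $P(Z=0)$ has expected absolute error at least $1/10$ for some law of $Z\in\{0,1\}^K$.*

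A common-shock law with the same lower bounds has error at most $n^{-1/2}$.

## 5 Related work

Goldstein et al. (2022) treat a nuisance that is observed in full or not at all, and Jia and Bradic (2026) study invariance across environments with missing outcomes. Inverse weighting for general missingness patterns is usually based on the probability of a complete record (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018). Theorem 2 allows that probability to be zero.

The closest technical work is lossy population recovery, which concerns independent erasures. Dvir et al. (2012) observed that the unbiased estimator is bounded when $g\ge1/2$, and Moitra and Saks (2013) obtained polynomial rates for all $g$. Polyanskiy et al. (2017) found the sharp exponent, and De et al. (2020) obtained closely related bounds. The duality and three-lines steps in the proof of Theorem 5 come from these papers. The new ingredient is Theorem 1, which supplies for dependent masks the bounded analytic function that independence gives by factorization.

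Bounding the probability of a union from known intersections is a classical linear program (Hailperin, 1965). Approximate inclusion–exclusion studies it when all intersections up to a given order are known (Linial and Nisan, 1990; Kahn et al., 1996). Theorem 2 applies to any family of observed sets. The weight $\omega$ is Showalter's regularization (Engl et al., 1996). It is also a Neumann series stopped after a Poisson number of terms, a device used by Orlitsky et al. (2016) and, for independent erasures, by Polyanskiy et al. (2017). The Monte Carlo form in Appendix B adds missingness and extrapolates back, in the spirit of Cook and Stefanski (1994).

## 6 Conclusion

Under ignorable missingness with a known law, product-form invariance objectives can be estimated without complete cases. Arbitrary dependence among missing entries costs a bias of $2^{-1/q}$ for subgroup estimates, and this is unavoidable for integer $1/q$. Dependence through common shocks leaves the rate for independent erasures unchanged.

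The results have limits. The floor is small only for small $q$, although Proposition 9 shows that it cannot be avoided without further assumptions. The bound in Proposition 6 measures the mask model in total variation, which is demanding when $K$ is large. We have not tested the estimators empirically. A natural next step is to determine the floor for each individual mask law, which our bounds place between $2^{-M}$ and $2^{-1/q}$. Here $M$ is the size of the smallest set never observed together, and $q$ is the best achievable coverage rate.

## Appendix A. Cover times

We prove Theorem 1 by exploring the arrivals one coordinate at a time. Each step uses a fresh standard exponential, and the number of steps depends on these exponentials only through their ordering.

**Setup.** Introduce one *mark* for each subset $B$. It has rate $\beta(\{B\})$ and covers $B$. Add dummy marks $*_1,\dots,*_K$, where $*_j$ has rate $1-\beta[\{j\}]$ and covers nothing. Let $\mathcal M_j$ consist of $*_j$ and all the subsets that contain $j$. Its total rate is exactly one. The marks arrive according to independent Poisson processes.

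Fix $\tau>0$ and put $x=1-e^{-\tau}$. Given offsets $r=(r_c)$, one for each mark $c$, say that an arrival of $c$ at time $\sigma$ *counts* if $r_c<\sigma\le\tau$. Let $U(C,r)$ be the probability that the arrivals that count cover $C$. Then $U(\emptyset,r)=1$. With zero offsets, a set $T$ is untouched with probability $e^{-\tau\beta[T]}$. Inclusion–exclusion gives

$$U(D,0)=F_D(e^\tau).$$

**One step.** Suppose $C\neq\emptyset$ and let $j=\min C$. Let $(\sigma,c)$ be the first arrival among the marks in $\mathcal M_j$, whether or not it counts. Then $\sigma$ is a standard exponential, and $c$ is independent of it. Define a new state $(C',r')$ as follows.

- If $\sigma>r_c$, remove from $C$ whatever $c$ covers. Otherwise leave $C$ unchanged.
- For each mark $c'\in\mathcal M_j$, replace $r_{c'}$ by $\max(r_{c'},\sigma)$. Leave the other offsets unchanged.

If $\sigma>\tau$, then $j$ is not covered. If $\sigma\le\tau$, the arrivals that count under $r$ are those that count under $r'$, together with $(\sigma,c)$ when $\sigma>r_c$. Given $(\sigma,c)$, the later arrivals in $\mathcal M_j$ and all arrivals outside $\mathcal M_j$ remain independent Poisson processes. Therefore

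$$U(C,r)=\mathbb E\big[\mathbf 1\{\sigma\le\tau\}\,U(C',r')\big].\tag{4}$$

**Iteration.** Run this transition as a Markov chain $(C_i,r_i)$ started at $(D,0)$. Drive it by independent standard exponentials $\sigma_1,\sigma_2,\dots$ and by independent uniform variables $V_1,V_2,\dots$ that select the marks. The chain does not involve $\tau$.

Let $N$ be the first $i$ with $C_i=\emptyset$, possibly infinite. Write $\sigma_i^*=\max(\sigma_1,\dots,\sigma_i)$ and $\sigma_0^*=0$. Applying (4) for $d$ steps gives

$$U(D,0)=\sum_{i=0}^dP(N=i,\ \sigma_i^*\le\tau)+\mathbb E\big[\mathbf 1\{N>d,\ \sigma_d^*\le\tau\}\,U(C_d,r_d)\big].$$

The last term is at most $x^d$, which tends to zero.

Every offset is zero or one of the earlier exponentials, and the chain uses these times only in comparisons. Hence $\{N=i\}$ is determined by $V_1,\dots,V_i$ and the ordering of $\sigma_1,\dots,\sigma_i$. The ordering of i.i.d. continuous variables is independent of their maximum. So

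$$P(N=i,\ \sigma_i^*\le\tau)=P(N=i)\,x^i .$$

With $p_i=P(N=i)$, this proves the identity for real $\zeta=e^\tau>1$.

Finally, $|1-1/\zeta|\le1$ exactly when $\operatorname{Re}\zeta\ge1/2$. Both sides of the identity are analytic in the interior of this half-plane and continuous on it, so they agree throughout. ∎

## Appendix B. Computing the estimator

Fix $W$, and let $\nu$ be the weighted mask law, $\nu(B)=w(W,B)G_W(B)$. By coverage, $\nu$ is a probability law with

$$\nu(j\in B)\le q,\qquad a_T=\nu(B\cap T=\emptyset).$$

We have $\omega(a)=\sum_{i\ge1}(-1)^{i-1}t^ia^{i-1}/i!$. Also, $a_T^{i-1}$ is the probability that $T$ avoids $i-1$ independent masks drawn from $\nu$. Summing over $T$ as in (2) gives

$$\xi_\varphi=w\,e^t\,\mathbb E\Big[\mathbf 1\{I\ge1\}(-1)^{I-1}\prod_{j\notin B\cup B_1\cup\dots\cup B_{I-1}}\varphi_j(Z_j)\Big].$$

Here the record is held fixed, $I\sim\mathrm{Poisson}(t)$, and $B_1,B_2,\dots$ are independent draws from $\nu$. In Corollary 3 they are the masks of randomly chosen records.

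For a target bias $\varepsilon\in[2^{-1/q},1)$, take $t=\ln(1/\varepsilon)$. Each draw is then bounded by $w/\varepsilon$, so $\lceil\varepsilon^{-4}\rceil$ draws give Monte Carlo standard deviation at most $w\varepsilon$. Given a sampler for $\nu$, the expected cost is polynomial in $K$ and $1/\varepsilon$.

## Appendix C. Deriving the estimators

All the derivations use one reduction. Fix $W$ and $Z=z$. Let $D$ contain each $j$ independently with probability $1-\varphi_j(z_j)$. Then

$$\varphi(z)=P(D=\emptyset),\qquad\prod_{j\in T}(\varphi_j(z_j)-1)=(-1)^{|T|}P(T\subseteq D).$$

For any function $\psi$ on subsets, $w\,\mathbb E_D\psi(D\setminus B)$ depends only on the observed record. By ignorability, its mean given $(W,Z)$ is $\mathbb E_D(A\psi)(D)$, where

$$(A\psi)(D)=\mathbb E_{B\sim\nu}\,\psi(D\setminus B).$$

It therefore suffices to find a bounded $\psi$ for which $A\psi$ is uniformly close to $\mathbf 1\{D=\emptyset\}$. We will use the identity

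$$\psi(D)=\sum_{T\subseteq D}c_T\quad\Longrightarrow\quad(A\psi)(D)=\sum_{T\subseteq D}a_Tc_T.\tag{5}$$

### C.1 The re-weighted estimator

**Proof of Theorem 2.** Put $\beta=\nu/q$. Then $\beta[\{j\}]\le1$ and $a_T=1-q\beta[T]$. Define

$$J_u(D)=\sum_{T\subseteq D}(-1)^{|T|}e^{-ua_T}=e^{-u}F_D(e^{-uq}).$$

For $0\le u\le(\ln2)/q$ we have $e^{-uq}\ge1/2$, so Theorem 1 gives

$$|J_u(D)|\le e^{-u}.\tag{6}$$

The estimator (3) corresponds to $\psi=\int_0^tJ_u\,du$. By (6), $|\psi|\le1$. By (5) and the identity $a\,\omega(a)=1-e^{-ta}$, we have $A\psi=J_0-J_t$. Now $J_0(D)=\mathbf 1\{D=\emptyset\}$ and $|J_t|\le e^{-t}$. ∎

The mean squared error stated after the theorem follows from $\mathbb Ew^2\le\mathbb Ew/\gamma=1/\gamma$.

**Proof of Corollary 3.** Condition on the masks and take $\nu$ to be their empirical law. The records remain i.i.d. The expectation of the sample mean is therefore

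$$\mathbb E\Big[L(W)\,\frac1n\sum_{i=1}^n\psi(D\setminus B_i)\Big]=\mathbb E[L(W)\,(A\psi)(D)].$$

This is within $2^{-1/q}$ of $\mathbb E[L\varphi(Z)]$. The summands of the sample mean are independent and lie in $[-1,1]$, so its variance is at most $1/n$. ∎

**Proof of Corollary 4.** Let $\xi=(\xi_z)$ collect the estimators (3) for the rules $\mathbf 1\{Z=z\}$. The matrix $Q_W(z,z')=\mathbb E[\xi_z\mid W,Z=z']$ is determined by the mask law. Each entry of $I-Q_W$ is at most $2^{-1/q}$ in absolute value. Hence $\|I-Q_W\|_{\infty\to\infty}\le\rho$, and $\|Q_W^{-1}\|_{\infty\to\infty}\le1/(1-\rho)$. Take $\xi'=Q_W^{-1}\xi$. ∎

### C.2 The common-shock estimator

**Proof of Theorem 5.** Take $w=1$. Let event $i$ have probability $\alpha_i$ and erase the nonempty set $S_i$. Since $g>0$, every $\alpha_i$ is less than one. Let $\beta$ place mass $\ln(1-\alpha_i)/\ln g$ at $S_i$. Then $a_T=g^{\beta[T]}$, and $a_{\{j\}}\ge g$ gives $\beta[\{j\}]\le1$. By (5),

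$$\mathbb E_BF_{D\setminus B}(g\zeta)=F_D(\zeta).\tag{7}$$

If $g\ge1/2$, take $\psi(D)=F_D(g)$, which is the choice $\omega(a)=1/a$. Theorem 1 gives $|\psi|\le1$, and (7) gives $(A\psi)(D)=F_D(1)=\mathbf 1\{D=\emptyset\}$.

Now let $g<1/2$. By finite-dimensional linear programming duality,

$$\min_\psi\Big\{\|\mathbf 1_{\{\emptyset\}}-A\psi\|_\infty+\eta\|\psi\|_\infty\Big\}=\max\big\{f(\emptyset):\|f\|_1\le1,\ \|A^\top f\|_1\le\eta\big\}.$$

For a feasible $f$, let $\Psi(\zeta)=\sum_Df(D)F_D(\zeta)$. Then $\Psi(1)=f(\emptyset)$. Theorem 1 gives $|\Psi|\le1$ on $\operatorname{Re}\zeta\ge1/2$. On the line $\operatorname{Re}\zeta=1/(2g)$, identity (7) and Theorem 1 give

$$|\Psi(\zeta)|=\Big|\sum_D(A^\top f)(D)\,F_D(g\zeta)\Big|\le\eta .$$

The point $\zeta=1$ lies a fraction $g/(1-g)=\theta$ of the way from the line $\operatorname{Re}\zeta=1/2$ to this line. Hadamard's three-lines theorem gives $|f(\emptyset)|\le\eta^\theta$. A minimizer $\psi$, chosen measurably in $W$, thus has bias at most $\eta^\theta$ and satisfies $\|\psi\|_\infty\le\eta^{\theta-1}$. ∎

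### C.3 The doubly robust estimator

**Proof of Proposition 6.** By ignorability,

$$\mathbb E[\xi_\varphi^{\rm DR}-\varphi(Z)\mid W]=\int\big(\mathbb E_{B\sim G_W}\xi_\varphi(z,B)-\varphi(z)\big)\,(m_W-\hat m_W)(dz).$$

With $\hat G_W$ in place of $G_W$, Theorem 2 bounds the integrand by $2^{-1/q}$. Since $|\xi_\varphi|\le1/\gamma$, changing the mask law adds at most $\|G_W-\hat G_W\|_1/\gamma$. ∎

### C.4 The MMD estimator

**Proof of Proposition 7.** Let $D$ contain each $j$ independently with probability $1-\ell_j(Z_j,Z_j')$. Let $A$ and $A'$ be the operators of the two records, and put

$$J_{u,u'}(D)=\sum_{T\subseteq D}(-1)^{|T|}e^{-ua_T-u'a_T'}.$$

The mixture $(u\nu+u'\nu')/(u+u')$ also hides each coordinate with probability at most $q$. Applying (6) to it gives $|J_{u,u'}|\le e^{-u-u'}$ for $u+u'\le t$.

We have $\kappa=ww'\,\mathbb E_D\psi_2(D\setminus(B\cup B'))$, where $\psi_2$ is the integral of $J_{u,u'}$ over this triangle. Hence $|\psi_2|\le1$. Direct integration gives

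$$aa'\omega_2(a,a')=1-e^{-ta}-\int_0^ta\,e^{-ua-(t-u)a'}\,du .$$

By (5), it follows that

$$AA'\psi_2=J_{0,0}-J_{t,0}-\int_0^tAJ_{u,t-u}\,du .$$

The first term is $\mathbf 1\{D=\emptyset\}$. Since $A$ is an average, the other two together are at most $(1+t)e^{-t}$ in absolute value. ∎

## Appendix D. Test performance

**Proof of Theorem 8.** We may assume $\varepsilon\le\pi/2$, since otherwise the claim is trivial. The function $\hat R$ uses at most $3|\mathcal H|(|\Phi_0|+|\Phi_1|)$ sample means, including that of $Y$. We show that each is within $\varepsilon$ of its full-data target, except with probability $2e^{-\lambda}$.

In case 1, the summands are bounded by $1/\gamma$ and have second moment at most $1/\gamma$. Bernstein's inequality bounds the deviation from the mean by

$$\sqrt{\frac{2\lambda}{\gamma n}}+\frac{4\lambda}{3\gamma n}\le3\sqrt{\frac\lambda{\gamma n}},$$

and the bias is at most $2^{-1/q}$. Case 2 is the same after scaling by $1/(1-\rho)$, and has no bias. In case 3, take $\eta=\sqrt{\lambda/n}$. Hoeffding's inequality bounds the deviation by $\sqrt2\,\eta^\theta$, and the bias is at most $\eta^\theta$.

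By a union bound, all the estimates are within $\varepsilon$ with probability at least $1-\delta$. On that event, consider a ratio $a/b$ in $R$, where $0\le a\le b$ and $b\ge\pi$. Then

$$\Big|\frac{\hat a}{\hat b}-\frac ab\Big|\le\frac{|\hat a-a|+(a/b)|\hat b-b|}{\hat b}\le\frac{4\varepsilon}\pi .$$

Clipping does not increase this error. Estimating $P(Y=1)$ adds at most $\varepsilon$. So $|\hat R(h)-R(h)|\le5\varepsilon/\pi$ for all $h$, and the minimizer of $\hat R$ loses at most twice this amount. ∎

## Appendix E. Lower bounds

### E.1 Nuisances that are never seen together

**Proof of Proposition 9.** Set all other nuisances to zero, so that $Z\in\{0,1\}^M$. Let $\chi(z)=(-1)^{\sum_jz_j}$. Summing $\chi$ over any one coordinate gives zero. Two joint laws of $(W,Z)$ therefore give the same observed law if they differ by $\chi(z)$ times a signed measure in $W$.

*Part 1.* Compare the uniform laws on $\{\chi=1\}$ and on $\{\chi=-1\}$. They give the same observed law, and $P(Z=0)$ is $2^{1-M}$ under one and zero under the other.

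*Part 2.* Let $Z$ be uniform, let $Y$ be independent of $(X,Z)$, and let $h(X)=X\in\{\pm1\}$. Compare a uniform $X$ independent of $Z$ with $X=\chi(Z)$. The observed laws agree. With indicator kernels, (1) equals $\sum_{x,z}(P(x,z)-P(x)P(z))^2$. This is zero in the first case and $2^{-M-1}$ in the second.

*Part 3.* Code $Y$ as a uniform sign, independent of $Z$. Let $P(Z=0)=2\pi$ and spread the remaining mass evenly, so that $P(z)\ge2^{-M-1}$ for all $z$. Put

$$b(z)=-\chi(z)\,2^{-M-2}/P(z)\in[-\tfrac12,\tfrac12].$$

Let $X=(X_1,X_2)\in\{\pm1\}^2$. Under distribution $i\in\{1,2\}$, the signs $YX_1$ and $YX_2$ are independent given $(Y,Z)$. The sign $YX_i$ has mean $1/2$, and the other has mean $1/2+b(Z)$. Since $P(z)b(z)$ is a multiple of $\chi(z)$, the two observed laws agree.

Take $\mathcal H=\{X_1,X_2\}$, the zero-one loss, and the rule $\mathbf 1\{Z=0\}$. Under distribution $i$, the model $X_i$ is invariant and has error $1/4$.

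Consider any randomized predictor. Its mean output is a function of $x$ with values in $[-1,1]$. The even part of this function is uncorrelated with $Y$. The odd part is $c_1x_1+c_2x_2$, with $|c_1|+|c_2|\le1$. At $Z=0$, the correlation with $Y$, averaged over the two distributions, is

$$\tfrac12(c_1+c_2)(1-|b(0)|)\le\tfrac12(1-|b(0)|).$$

The average test error is thus at least $1/4+|b(0)|/4=1/4+2^{-M}/(32\pi)$. The learner's output has the same law under both distributions, so the bound holds for at least one of them. ∎

### E.2 Hyperplane masks

**Proof of Proposition 10.** Index the nuisances by the nonzero vectors $v\in\mathbb F_2^M$. Draw $u$ uniformly from $\mathbb F_2^M$, and observe nuisance $v$ exactly when $u\cdot v=0$. A set $T$ is then fully observed with probability $2^{-\operatorname{rank}T}\ge2^{-|T|}$.

Identify a subspace $V$ with the vector $z_v=\mathbf 1\{v\in V\}$. If $V$ has codimension $c$, give it the signed mass $f(V)=(-1)^c2^{c(c-1)/2}$. Gauss's binomial theorem states that

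$$\sum_{c=0}^d\binom dc_{\!2}\,2^{c(c-1)/2}x^c=\prod_{i=0}^{d-1}(1+2^ix),$$

where $\binom dc_2$ counts the subspaces of codimension $c$ in $\mathbb F_2^d$.

Apply this with $x=-1$ to the quotient by the span of $T$. It gives $\sum_{V\supseteq T}f(V)=0$ whenever $T$ does not span $\mathbb F_2^M$. As $T$ ranges over subsets of the observed set, these sums determine the observed marginal of $f$. So that marginal vanishes whenever $u\ne0$. The case $T=\emptyset$ shows that $f$ has total mass zero.

Applying the theorem with $x=1$ gives

$$\frac{\|f\|_1}{|f(\{0\})|}=\prod_{i=0}^{M-1}(1+2^{-i})\le3e^{1/2}<5 .$$

Normalize the positive and negative parts of $f$ to probability laws. Their values of $P(Z=0)$ differ by more than $2/5$. Samples from the two laws can be coupled to agree unless some record has $u=0$, which has probability at most $n2^{-M}\le1/2$. Under one of the two laws, the expected absolute error is therefore at least $\frac12\cdot\frac15=\frac1{10}$. ∎
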